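# A Short Convergence Proof for Bayesian Active Learning with Equivalence Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can learn which path a user wants from noisy comparisons of pairs of paths. Wilde, Kulić and Smith proposed a Bayesian algorithm for this task, and their main theorem states that it converges almost surely whenever the queries remain informative. We prove this in a few lines. The odds on a wrong hypothesis converge, and a convergent sequence that is multiplied infinitely often by a factor bounded away from one has limit zero. The proof covers both of their observation models and every query policy, provided that user and learner share the model. We extend it to estimated accuracies and to a simple greedy policy. An example with three paths shows that the theorem fails if the models are mixed or the accuracy is badly overestimated, and that the guarantee claimed for the original greedy policy does not hold.

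## I. Introduction

Non-expert users often find it easier to compare two robot behaviours than to write down a cost function. A warehouse operator, for example, may mark a zone to be avoided without knowing how long a detour it justifies. Wilde, Kulić and Smith [1] learn such trade-offs by showing two paths and asking which is better. They group the unknown weights into *equivalence regions*, one for each optimal path, and maintain a belief over the regions. Their main theorem [1, Proposition 1] says that the best estimate settles in the true region, even though the user makes mistakes.

Their proof counts the correct answers for one pair of paths, applies Hoeffding's inequality, takes the limit of an explicit posterior, and then intersects halfspaces to pass to many paths. We know of no later proof of this statement. We replace all four steps with one martingale argument that treats any number of paths at once.

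*Related work:* The tools are classical. Martingale convergence of likelihood ratios goes back to Doob and is applied to Bayesian model comparison in [2], among many others. Smith and Sørensen [3] use the principle that the limit must be left unchanged by the update. Frick, Iijima and Ishii [4] treat misspecified likelihoods by raising the ratio to a small power, as we do. That a misspecified learner can settle on a wrong answer, depending on its queries, is known from [5], [6]. Recently Han [7] studied this for preference identification, using exponential supermartingales to obtain finite-sample bounds. Chen and Frazier [8] keep a belief over the cells formed by all pairwise comparisons, and our greedy policy is close to their rule and to the top-two rules of Russo [9]. Bıyık et al. [10] showed that volume removal, on which the greedy policy of [1] is modelled, can favour uninformative queries.

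*Contributions:* We apply these tools to obtain a short proof of the convergence theorem (Section III-B) and of the convergence of a greedy policy (Section III-C). Some claims suggested by [1] go further, and we do not prove them because they are false. Section IV gives the counterexamples.

## II. Problem Formulation

### A. Preliminaries

We use two textbook facts [11]. The main proof needs only the first.

**(F1)** A nonnegative supermartingale converges almost surely to a finite limit.

**(F2)** In independent trials with success probability $b$, the fraction of successes tends to $b$ almost surely.

### B. Problem statement

A robot travels from a start to a goal on a finite multigraph. For weights $w\in W=[0,w^{\max}]^d$, a path costs $\phi w+t$, where $\phi$ counts its constraint violations and $t$ is its travel time. Ties are broken by a fixed order on the paths. Let $P^1,\dots,P^l$, with $l\ge2$, be the paths that are optimal for some $w$.

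Write $\Lambda^{ij}$ for the set of weights under which $P^i$ is better than $P^j$. Then $\Lambda^{ij}$ and $\Lambda^{ji}$ are complementary, and the equivalence regions $\Omega^i=\bigcap_{j\ne i}\Lambda^{ij}$ partition $W$. The user's weight $w^*$ is fixed and hidden. We number the paths so that $w^*\in\Omega^*:=\Omega^1$.

**Problem 1.** From noisy comparisons of the paths, compute estimates that almost surely lie in $\Omega^*$ from some iteration on.

## III. Probabilistic Learning

### A. Bayesian Learning

Let $\mathbb H$ be a finite partition of $W$ into nonempty *hypotheses*, each contained in one region, and let $h^*$ be the one containing $w^*$. A query $X=(P^i,P^j)$ has answer $1$ if the user chooses $P^i$ and $0$ otherwise. Given accuracies $p^{ij}\in(\frac12,1]$, put

$$
L(1\mid X,h)=\begin{cases}p^{ij}&\text{if }h\subseteq\Lambda^{ij},\\ 1-p^{ij}&\text{if }h\subseteq\Lambda^{ji},\\ 1/2&\text{otherwise,}\end{cases}\tag{1}
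$$

and $L(0\mid X,h)=1-L(1\mid X,h)$. In the third case we say that $X$ *cuts* $h$.

The learner starts from a prior with $\pi_0(h^*)>0$. After query $X_n$ receives answer $U_n$, it sets

$$
\pi_n(h)\propto\pi_{n-1}(h)\,L(U_n\mid X_n,h).\tag{2}
$$

The user *follows the model* if, given $X_n$ and the past, $U_n$ has law $L(\cdot\mid X_n,h^*)$. The successive answers to any one query can then be read off a sequence of independent trials, so (F2) applies to them.

Both observation models of [1] have this form.

*Region model:* The hypotheses are the regions. Then (1) and (2) are exactly equations (3) and (5) of [1].

*Halfspace model:* Two weights share a hypothesis when they order all $l$ paths alike. No query cuts a hypothesis, so (1) is equation (2) of [1], and our update is its exact posterior.

### B. Probabilistic Algorithm

Algorithm 1 of [1] starts with the path that is optimal for the maximal weights as its current path. In iteration $n$ it does the following.

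1. A policy, possibly randomized, uses the history to propose a path $P^{\rm new}\neq P^{\rm curr}$.
2. The user answers $X_n=(P^{\rm curr},P^{\rm new})$, and the chosen path becomes current.
3. The belief is updated by (2). The estimate $\hat w_n^{\rm best}$ is a weight in a region of largest belief.

*Convergence:* For $j\ne1$, let $n_j$ count those of the first $n$ queries that compare $P^1$ with a path $P^r$ satisfying $\Omega^j\subseteq\Lambda^{r1}$. The choice $r=j$ always qualifies.

**Definition 1** ([1, Definition 2]). The queries are *asymptotically completely informative*, or briefly *informative*, if $n_j\to\infty$ for every $j\ne1$.

The inclusion is printed in [1] with $\Lambda^{1r}$, which would exclude the comparison of $P^1$ with $P^j$ itself. We follow the explanation and the proof given there, which count that comparison.

**Proposition 1** (Convergence). *Let the user follow the model, and let the policy be arbitrary. Almost surely, if the queries are informative, then $\pi_n(\Omega^*)\to1$, and hence $\hat w_n^{\rm best}\in\Omega^*$ for all large $n$.*

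*Proof.* Fix a hypothesis $h$. Almost surely no answer has likelihood zero under $h^*$, so the odds $R_n(h)=\pi_n(h)/\pi_n(h^*)$ are defined and satisfy

$$
R_n(h)=R_{n-1}(h)\,F_n,\qquad F_n=\frac{L(U_n\mid X_n,h)}{L(U_n\mid X_n,h^*)}.
$$

Given $X_n$ and the past, the mean of $F_n$ is at most $\sum_uL(u\mid X_n,h)=1$. By (F1), $R_n(h)$ has a finite limit almost surely. If the limit is positive, then $F_n\to1$. As $F_n$ has only finitely many possible values,

$$
\lim_n R_n(h)>0\quad\Longrightarrow\quad F_n=1\text{ for all large }n.\tag{3}
$$

Now let $h\subseteq\Omega^j$ with $j\ne1$. Each of the infinitely many queries counted by $n_j$ has $h$ and $h^*$ on opposite sides, and so gives $F_n\ne1$. Hence $\pi_n(h)\le R_n(h)\to0$. Summing over the finitely many $h$ outside $\Omega^*$ gives $\pi_n(\Omega^*)\to1$. ∎

In particular, the posterior probability that the returned region is the true one tends to one, which is the conclusion of [1, Proposition 1]. The informative queries may be arbitrarily rare. The proof also works under the looser assumption that, for each $h$ outside $\Omega^*$, infinitely many queries have different likelihoods under $h$ and $h^*$.

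*Estimated accuracies:* As in [1], the learner may evaluate (1) with estimates $\hat p^{ij}\in(\frac12,1)$ while the user answers with the true accuracies. In the halfspace model we allow any such estimates. In the region model we require, for every pair,

$$
\hat p^{\,p}(1-\hat p)^{1-p}>\tfrac12,\tag{4}
$$

where we have dropped the pair's superscripts. The left side equals $\frac12$ at $\hat p=\frac12$ and increases strictly up to $\hat p=p$. Thus (4) excludes only large overestimates, and it holds for all values tested in [1, Section IV-B]. Example 2 shows that it cannot be dropped.

**Proposition 2** (Robustness). *With such estimates, the odds still converge almost surely, and (3) and Proposition 1 remain true.*

*Proof.* Fix a query and a hypothesis $h$ whose estimated likelihood differs from that of $h^*$. The corresponding factor $F$ has $\mathbb E\log F<0$ in each of the three possible cases.

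- If $h$ and $h^*$ lie on opposite sides, then $\mathbb E\log F=(2p-1)\log\frac{1-\hat p}{\hat p}<0$.
- If only $h^*$ is cut, then $\mathbb E\log F=\frac12\log\big(4\hat p(1-\hat p)\big)<0$.
- If only $h$ is cut, then $\mathbb E\log F=-\log\big(2\hat p^{\,p}(1-\hat p)^{1-p}\big)<0$ by (4).

Since $\mathbb E\log F$ is the derivative of $s\mapsto\mathbb EF^s$ at $0$, one small $s>0$ gives $\mathbb EF^s<1$ for all of these finitely many factors. Every other factor is identically $1$. Thus $R_n(h)^s$ is a nonnegative supermartingale, and $R_n(h)$ converges by (F1). The rest of the proof of Proposition 1 is unchanged. ∎

### C. Greedy Policy

Lemma 1 of [1] asserts that a particular greedy policy is informative and therefore converges. Example 3 refutes this. A simpler greedy policy does converge: if $P^c$ is current, propose the most probable other path,

$$
P^{\rm new}=P^k,\qquad k\in\arg\max_{j\ne c}\pi_{n-1}(\Omega^j).\tag{5}
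$$

**Lemma 1** (Convergence of the greedy policy). *In the setting of Proposition 1 or 2, policy (5) gives $\pi_n(\Omega^*)\to1$ almost surely.*

*Proof.* Say that a path *survives* if its region contains a hypothesis $h$ with $\lim R_n(h)>0$. The path $P^1$ survives, and it suffices to show that no other does. If a surviving path $P^k$ is compared with $P^i$ infinitely often, then by (3) $h^*$ has the same likelihood for this comparison as some $h\subseteq\Omega^k$. Hence $h^*\subseteq\Lambda^{ki}$.

Suppose that two paths survive. One of them is always available in (5), so from some iteration on every proposed path survives. Take a query $(P^c,P^k)$ that occurs infinitely often. Then $P^k$ survives, so $h^*\subseteq\Lambda^{kc}$. By (F2), $P^k$ wins and becomes current infinitely often. Some query $(P^k,P^r)$ therefore occurs infinitely often, and both of its paths survive. This gives $h^*\subseteq\Lambda^{kr}\cap\Lambda^{rk}=\emptyset$, a contradiction. ∎

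## IV. Evaluation

We test the assumptions on an instance that can be analysed exactly. All conclusions in this section hold almost surely.

Join the start to the goal by three parallel edges with travel times $2,1,1$, add a return edge, and put one constraint on each of the two fast edges. The paths $P^1,P^2,P^3$ cost

$$2,\qquad 1+w_1,\qquad 1+w_2.$$

Take $W=[0,4]^2$ and $w^*=(2,3)$. Then $P^1$ is both the optimal and the initial path, and $P^2$ is second best.

Every query cuts the region of the path it omits. Indeed, $(2,3),(3,2)\in\Omega^1$ order $P^2,P^3$ differently, $(0,\frac12),(0,2)\in\Omega^2$ order $P^1,P^3$ differently, and the case of $\Omega^3$ is symmetric.

Let the accuracy be a constant $p\in(\frac12,1)$. The learner uses the region model with a uniform prior and an estimate $\hat p$. After doubling all likelihoods, its belief is proportional to $(q_1,q_2,q_3)$. Each answer multiplies the winner's entry by $2\hat p$, the loser's by $2(1-\hat p)$, and the third by $1$.

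Suppose that all but $o(n)$ of the first $n$ queries compare the same two paths and omit $P^k$, and that $P^i$ wins this comparison with probability $p$. Then (F2) gives

$$
(q_i/q_k)^{1/n}\to\gamma:=2\hat p^{\,p}(1-\hat p)^{1-p}.\tag{6}
$$

### A. Robustness of the convergence theorem

*Example 1 (mixed models):* Let $\hat p=p$, so that $\gamma>1$, but let the user follow the halfspace model. When $P^1$ is current, propose $P^2$ and $P^3$ in turn. Otherwise, propose $P^1$ if the iteration number is a square, and compare $P^2$ with $P^3$ if it is not.

The path $P^1$ is shown in every square iteration. It therefore wins infinitely often and meets both rivals infinitely often, so the queries are informative. After a loss it is absent until the next square, so it loses at most $\sqrt n+1$ times in $n$ iterations. By (F2) it is shown only $O(\sqrt n)$ times. Now (6) gives $q_2/q_1\to\infty$. Thus $\pi_n(\Omega^*)\to0$, and the estimate is eventually always wrong.

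*Example 2 (overestimated accuracy):* Let $\gamma<1$, for instance $p=0.6$ and $\hat p=0.9$. Propose $P^1$ whenever it is not current. The $k$th time it is current, propose $P^3$ if $k$ is a square and $P^2$ otherwise.

Every query contains $P^1$, so the two models describe the same user. Since $P^1$ wins infinitely often, the queries are informative. Each loss of $P^3$ removes it until it is next proposed, so it loses at most $\sqrt n$ times and is shown $O(\sqrt n)$ times. By (6), $q_1/q_3\to0$, and again $\pi_n(\Omega^*)\to0$.

### B. The original greedy policy

*Example 3:* Let $\hat p=p$. The policy in [1, equation (10)] minimizes the expected total unnormalized posterior after the next answer. We take the expectation under the learner's predictive distribution, as is standard for volume removal [10].

Let $a$ be the predicted probability that the current path $P^c$ beats $P^j$. The total is multiplied by $a^2+(1-a)^2$ in expectation, so the policy chooses $j\ne c$ to minimize

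$$
|a-\tfrac12|=(p-\tfrac12)\,\big|\pi_{n-1}(\Omega^c)-\pi_{n-1}(\Omega^j)\big|.
$$

Suppose that $\pi_n(\Omega^1)\to1$. Then from some iteration on $P^1$ is never proposed. If it were shown infinitely often, it would lose after that iteration and never return. So it is shown only finitely often, and the queries are not informative. Whichever model the user follows, the two assertions of [1, Lemma 1] therefore cannot both hold.

For the halfspace user, (6) further gives $q_2/q_1\to\infty$, contradicting the supposition. In that case the belief in $\Omega^*$ does not converge to one.

## V. Discussion

*User models:* The value $\frac12$ in (1) predicts that the user tosses a fair coin whenever the query cuts $\Omega^*$. A halfspace user does not, so a wrong region can predict those answers better than the true one. The proof in [1] examines only comparisons involving the optimal path, which never cut $\Omega^*$. The Appendix shows that the mixed case does converge if cutting queries are rare.

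*Proof technique:* An argument about a single pair must still account for the effect of all other queries on the belief. The inequality $\mathbb EF_n\le1$ holds for every query, so Proposition 1 needs no such accounting. It also needs no concentration bound and no formula for the posterior.

## VI. Conclusions and Future Work

Convergence of Bayesian learning with equivalence regions follows from the convergence of the posterior odds. The same observation handles estimated accuracies and yields a convergent greedy policy. Our results are asymptotic and do not contradict the simulations in [1]. Comparing policy (5) with the original policy under a small query budget remains open.

## Appendix

### Convergence when the models are mixed

**Proposition 3** (Few cutting queries). *Let the user follow the halfspace model, and let the learner use the region model with estimates satisfying (4). Let $m_n$ be the number of the first $n$ queries that cut $\Omega^*$. Almost surely, if the queries are informative and $m_n=o(n_j)$ for all $j\ne1$, then $\pi_n(\Omega^*)\to1$.*

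*Proof.* Fix $h=\Omega^j$ with $j\ne1$. On queries that do not cut $\Omega^*$, the user answers as in the region model. The exponent $s$ from Proposition 2 gives $\mathbb EF^s\le1$ on these queries. On those counted by $n_j$ the inequality is strict, so $\mathbb EF^s\le2^{-\kappa s}$ for some $\kappa>0$. On a cutting query the denominator of $F$ is $\frac12$, so $F\le2$. Hence

$$\big(2^{\kappa n_j-m_n}R_n(\Omega^j)\big)^s$$

is a nonnegative supermartingale, and by (F1) it is almost surely bounded. Since $\kappa n_j-m_n\to\infty$, we obtain $R_n(\Omega^j)\to0$. ∎
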